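# Anti-Concentration on All Symmetric Convex Sets and Stochastic Dominance in Every Dimension for Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an anti-concentration inequality for multivariate private noise that holds for every symmetric convex set and at every probability level. Suppose that adding $N$ to statistics of Euclidean sensitivity 1 satisfies $\mu$-Gaussian differential privacy (GDP). Then $N$ lands in a translate of a symmetric convex set $K$ no more often than the noise of the Gaussian mechanism lands in $\kappa(K+B)$. Here $B$ is the unit ball and $\kappa$ is an absolute constant. The probability is not multiplied by any factor or raised to any power, even when it is exponentially small in the dimension. If privacy is required at all scales, then $B$ can be dropped, so that Gaussian noise is stochastically smallest in all norms at once, up to a constant rescaling. Both bounds also hold under zero-concentrated privacy, and the first extends to non-additive mechanisms for sums. We also prove a converse for guarantees imposed at all scales. In dimension two or more, none has an exactly smallest noise. A noise that is smallest up to a dimension-free constant exists if and only if the guarantee is equivalent to GDP with Euclidean sensitivity.

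## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) protects individuals by randomizing the output of an analysis, most often by adding noise to a statistic. In the $f$-DP formulation of Dong et al. (2022), the level of protection is a curve $f$ that bounds the errors of any test between neighboring databases. Once $f$ is fixed, one would like to add the smallest noise that it permits.

For real-valued statistics, Awan and Ramasethu (2023) answered this question in terms of stochastic dominance. They showed that a canonical noise distribution (CND) is at least as concentrated as any other $f$-DP noise, up to an additive $1/2$ in the radius. They also showed that a log-concave CND is exactly the most concentrated noise when privacy is required at all scales. These statements compare entire distributions, so they cover every quantile and every monotone loss. Their method uses a test between two points, and in $\mathbb R^d$ its bound does not depend on $d$. They asked for a multivariate inequality that accounts for the dimension, and whether multivariate CNDs have optimality properties.

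**Our Contributions:** We answer both questions for GDP with Euclidean sensitivity, where the multivariate CND is Gaussian. Theorem 2 bounds the probability that a private noise lies in any symmetric convex set by the Gaussian probability of a slightly larger set. The Gaussian mechanism is itself one of the competitors. So the theorem determines the largest possible concentration on every such set, up to a constant dilation and one unit of sensitivity. It yields first-order stochastic dominance in all norms simultaneously (Corollary 3), and a lower bound for arbitrary mechanisms (Corollary 4).

We then show that the form of this result is forced. Neither the dilation nor the added unit of sensitivity can be removed. Among guarantees imposed at all scales, only those equivalent to GDP with Euclidean sensitivity admit such a theorem (Theorem 6).

**Related Work:** CNDs are due to Awan and Vadhan (2023), and their log-concave and multivariate versions to Awan and Dong (2022). Ghosh et al. (2012) showed that one mechanism is optimal for all monotone losses when releasing a single count. Awan and Slavković (2021) compare multivariate noises by stochastic orders, within the family of $K$-norm mechanisms.

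Earlier optimality results for multivariate Gaussian noise concern moments. Dong et al. (2021) and Wei et al. (2026) treat mean squared error. Nikolov and Tang (2023) treat expected squared $\ell_p$ error for $p\ge2$ and arbitrary sensitivity sets, up to a factor $\sqrt{\min\{p,\log 2d\}}$ in the error. A lower bound on moments cannot give stochastic dominance, since it does not even exclude an atom at zero. Packing arguments (Hardt and Talwar, 2010; Bun and Steinke, 2016) do bound probabilities, but through a packing number at one scale. Anderson (1955) gives our inequality without any dilation when the noise is a Gaussian plus an independent vector, a structure that privacy does not imply. To our knowledge, Theorem 2 is the first dimension-free comparison of these probabilities that assumes only privacy.

Our proof relies on two substantial results. One is the subgaussian comparison theorem of van Handel (2025), which builds on Talagrand (1987) and Liu (2025); we use the constant of Khribch and Chérief-Abdellatif (2026). The other is the (B)-theorem of Cordero-Erausquin et al. (2004).

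**Organization:** Section 2 fixes definitions. Section 3 states the anti-concentration inequality. Section 4 derives stochastic dominance and gives examples showing what cannot be improved. Section 5 proves the converse, and Section 6 discusses limitations. Full proofs are in the appendix.

## 2 Differential Privacy Background

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $B$ for its closed unit ball. The vector $Z$ is standard Gaussian with law $\gamma$, and $\Phi$ is the standard normal cdf. A set $K$ is symmetric if $K=-K$. A convex body is a compact convex set with nonempty interior.

The *tradeoff function* of two distributions is
$$T(P,Q)(q)=\inf\{\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\ge q\},$$
oriented as in Awan and Ramasethu (2023). A mechanism $M$ is $f$-DP if $T(M(D),M(D'))\ge f$ for all adjacent databases. It is $\mu$-GDP when this holds for $G_\mu(q)=\Phi(\Phi^{-1}(q)-\mu)$.

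We use three facts from Dong et al. (2022).

- If $T(P,Q)\ge f$ and $T(Q,R)\ge g$, then $T(P,R)\ge g\circ f$. Also $G_s\circ G_t=G_{s+t}$.
- Independent releases with guarantees $G_s$ and $G_t$ jointly satisfy $G_{\sqrt{s^2+t^2}}$.
- $T(P,Q)\ge T(P',Q')$ if and only if $(P,Q)$ is a postprocessing of $(P',Q')$ (Blackwell's theorem).

**Concentrated Privacy:** Let $D_\alpha$ be the Rényi divergence. A mechanism is $(\mu^2/2)$-zero-concentrated DP (zCDP) if $D_\alpha(M(D)\|M(D'))\le\alpha\mu^2/2$ for all $\alpha>1$ and all adjacent databases. For databases $n$ steps apart, the bound is then $\alpha n^2\mu^2/2$ (Bun and Steinke, 2016). By Blackwell's theorem, $\mu$-GDP implies $(\mu^2/2)$-zCDP, so we prove our lower bounds under the latter.

**Definition 1.** A random vector $N$ in $\mathbb R^d$ is a *$\mu$-private noise* if
$$D_\alpha(N+v\,\|\,N)\le\alpha\mu^2/2\qquad\text{for all }\alpha>1,\ v\in B.$$
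It is *$\mu$-private at all scales* if $D_\alpha(N+v\,\|\,N)\le\alpha\mu^2|v|^2/2$ for all $\alpha>1$ and $v\in\mathbb R^d$.

The first condition holds for every additive $\mu$-GDP mechanism at Euclidean sensitivity 1. The second holds whenever $T(N,N+v)\ge G_{\mu|v|}$ for all $v$. That is the multivariate form of the hypothesis used for log-concave CNDs by Awan and Ramasethu (2023, Section 4.4). The Gaussian noise $Z/\mu$ satisfies all of these conditions.

**Stochastic Dominance:** For real random variables, $X\le_{\rm st}Y$ means that $P(Y\le t)\le P(X\le t)$ for all $t$. Equivalently, $\mathbb E\ell(X)\le\mathbb E\ell(Y)$ for every nondecreasing $\ell\ge0$.

## 3 A Multivariate Anti-Concentration Inequality

The following is our main result. It assumes nothing about $N$ other than privacy.

**Theorem 2 (Anti-Concentration on Convex Sets).** There are absolute constants $\kappa$ and $\kappa_0$ such that the following hold for every $d\ge1$, every $\mu>0$ and every closed symmetric convex set $K\subset\mathbb R^d$.

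1. If $N$ is a $\mu$-private noise, then
$$\sup_{a\in\mathbb R^d}P(N-a\in K)\le P\big(Z/\mu\in\kappa(K+B)\big).$$
2. If $N$ is $\mu$-private at all scales, then
$$\sup_{a\in\mathbb R^d}P(N-a\in K)\le P\big(Z/\mu\in\kappa_0K\big).$$

One may take $\kappa=3\cdot10^6$ and $\kappa_0=85$.

*Proof Sketch.* We gradually add Gaussian noise to $N$ while dilating $K$, and follow
$$\psi(\sigma)=-\log P\big(N+\sqrt2\sigma Z\in\rho(\sigma)K\big),\qquad \varphi(\sigma)=-\log P\big(\sigma Z\in\rho(\sigma)K\big).$$
The rate at which the added noise moves mass out of the set is a correlation between the score of $N+\sigma Z$ and the gradient of a convex function. Privacy makes this score subgaussian, up to an offset. The comparison theorem then bounds the correlation by two terms. The dilation cancels one of them, and the other is a multiple of $\psi-\varphi$.

This gives $\psi'\le C(\log\rho)'(\psi-\varphi)$. Because only the difference $\psi-\varphi$ appears, $\psi(0)$ is at least an average of values of $\varphi$ with total weight exactly one. This is why nothing is lost in the exponent. The (B)-theorem turns the average into a single dilation. ∎

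**Example 1 (Cubes and Balls).** Let $N$ be a $\mu$-private noise. The cube and the Euclidean ball give
$$P(\|N\|_\infty\le t)\le\big[2\Phi(\kappa\mu(t+1))-1\big]^d,\qquad P(|N|\le t)\le\Big(\kappa\mu(t+1)\sqrt{e/d}\Big)^d.$$
The exponent $d$ is the feature that Awan and Ramasethu (2023, Section 6) found to be missing from bounds based on one-dimensional projections.

A linear change of variables extends Theorem 2 to any ellipsoidal sensitivity set.

## 4 Stochastic Dominance in Every Dimension

### 4.1 Near-Optimality of Gaussian Noise

Let $\|\cdot\|$ be any seminorm in which error is measured. Then $\Delta=\max_{v\in B}\|v\|$ is the sensitivity in that seminorm.

**Corollary 3.** Let $a\in\mathbb R^d$.

1. If $N$ is a $\mu$-private noise, then $\|Z/\mu\|\le_{\rm st}\kappa\,(\|N-a\|+\Delta)$.
2. If $T(N,N+v)\ge G_\mu$ for all $v\in B$, then for all $t\ge0$,
$$P(\|N-a\|\le t)\le\max\big\{2\Phi(\mu/2)-1,\ P(\|Z/\mu\|\le3\kappa t)\big\}.$$
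3. If $N$ is $\mu$-private at all scales, then $\ell(Z/(\kappa_0\mu))\le_{\rm st}\ell(N-a)$ for every loss $\ell$ whose sublevel sets are closed, symmetric and convex. In particular, $\|Z/\mu\|\le_{\rm st}\kappa_0\|N-a\|$.

Part 1 corresponds to the scalar bound with an additive $1/2$, and part 3 to the optimality of log-concave CNDs. Part 2 shows that the additive term is needed only at probability levels below the total variation bound $2\Phi(\mu/2)-1$. The losses in part 3 need not be convex. They include the failure indicator of any symmetric convex confidence region.

The next result shows that leaving the class of additive mechanisms does not help in the worst case. Let databases be finite multisets of points of $B$, adjacent when one is obtained from the other by adding a point. Let $s(D)$ be the sum of the points in $D$.

**Corollary 4 (Arbitrary Mechanisms).** If $M$ is an $\mathbb R^d$-valued $(\mu^2/2)$-zCDP mechanism, then for every norm and every $t\ge0$,
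$$\inf_DP\big(\|M(D)-s(D)\|\le t\big)\le P\big(\|Z/\mu\|\le\kappa(t+\Delta)\big).$$

### 4.2 Necessity of the Dilation and the Enlargement

**Example 2 (The Dilation).** Let $N$ have density proportional to $e^{-m|x|}$, where $m=\mathbb E|Z|$. We claim that $T(N,N+v)\ge G_{|v|}$ for all $v$.

Put $U=N/|N|$ and let $R$ be an independent copy of $|Z|$, so that $RU$ is standard Gaussian. For a unit vector $u$ and a test $0\le\phi\le1$, the function $q(t)=\mathbb E\phi(N+tu)$ satisfies
$$q'(t)=\mathbb E[\phi(N+tu)\,m\langle U,u\rangle]=\mathbb E[\phi(N+tu)\langle RU,u\rangle].$$
Among $[0,1]$-valued variables with a given mean, a tail indicator has the largest covariance with a standard normal variable. Hence $|q'|\le\Phi'(\Phi^{-1}(q))$. So $\Phi^{-1}\circ q$ is 1-Lipschitz, which proves the claim.

At the origin, the ratio of the density of $N$ to that of $Z$ is
$$r_d=m^d\,2^{d/2}\,\Gamma(d/2+1)/d!.$$
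Since $r_2=\pi/2>1$, Gaussian noise is not exactly smallest in the plane. Stirling's formula gives $r_d^{1/d}\to\sqrt e$. Considering small balls, any valid constant in part 2 of Theorem 2 satisfies $\kappa_0\ge\sqrt e$.

**Example 3 (The Enlargement).** Let $N_0=3Z/\mu$ have density $p_0$, and put $\xi(x)=\Phi^{-1}(P(|N_0|>|x|))$. Then $\xi(N_0)$ is standard normal. Let $N$ have density $p_0\exp(\mu\xi/3-\mu^2/18)$, so that $T(N_0,N)=T(N,N_0)=G_{\mu/3}$.

The chain $N,\ N_0,\ N_0+v,\ N+v$ gives $T(N,N+v)\ge G_\mu$ for $v\in B$. However, the density of $N$ tends to infinity at the origin, so $P(|N|\le t)/t^d\to\infty$ as $t\to0$. Thus part 1 of Theorem 2 fails for every constant $\kappa$ if $B$ is omitted.

## 5 Guarantees with a Stochastically Smallest Noise

We now ask which other guarantees behave like GDP. Let $\{f_t:t\ge0\}$ be an infinitely divisible family of symmetric tradeoff functions. This means that $f_s\circ f_t=f_{s+t}$, that $f_t$ is nontrivial for $t>0$, and that $f_t$ tends to the identity as $t\to0$. By Awan and Dong (2022), there is a symmetric log-concave variable $\zeta$ with cdf $F$, the log-concave CND, such that
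$$f_t(q)=T(\zeta,\zeta+t)(q)=F(F^{-1}(q)-t).$$
For a sensitivity norm $\nu$ on $\mathbb R^d$, let $\mathcal A_\nu$ be the class of noises with $T(N,N+v)\ge f_{\nu(v)}$ for all $v$.

**Definition 5.** A noise $N^*\in\mathcal A_\nu$ is *$\theta$-smallest* if $\|N^*\|\le_{\rm st}\theta\|N\|$ for every $N\in\mathcal A_\nu$ and every seminorm.

When $d=1$, Awan and Ramasethu (2023) proved that $|\zeta|\le_{\rm st}|N|$ whenever $T(N,N+t)\ge f_t$ for all $t\ge0$. So in dimension one, every family has a 1-smallest noise.

**Theorem 6 (Characterization).** Let $\{f_t\}$ be as above, and let $\nu_d$ be a norm on $\mathbb R^d$ for each $d$.

1. If $d\ge2$, then $\mathcal A_{\nu_d}$ has no 1-smallest noise.
2. The following are equivalent.
   - (a) There is $\theta<\infty$ such that every $\mathcal A_{\nu_d}$ has a $\theta$-smallest noise.
   - (b) There is $L<\infty$ such that $G_{Lt}\le f_t\le G_{t/L}$ for all $t$, and each $\nu_d$ satisfies $|v|\le\nu_d(v)\le L|v|$ in suitable linear coordinates.

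*Proof Sketch.* A $\theta$-smallest noise must compete with noises tailored to a single direction, so all of its projections are comparable to $\zeta$. Taking second moments shows that $\nu_d$ is nearly Euclidean. A random projection of a high-dimensional vector is close to a Gaussian scale mixture, and together with privacy this forces $\zeta$ to have Gaussian tails. When $\theta=1$, equality in data processing forces the noise to be Gaussian, which Example 2 rules out. The implication from (b) to (a) is Theorem 2. ∎

## 6 Discussion

In one dimension, every infinitely divisible guarantee has a stochastically smallest noise. In higher dimensions the exact statement always fails. Its dimension-free relaxation holds precisely for guarantees equivalent to GDP with Euclidean sensitivity. In that setting, tailoring the noise to a particular norm or confidence level can gain at most a constant factor over the Gaussian mechanism.

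**Limitations and Future Work:** We have not optimized the constants, and $\kappa$ in particular is too large for calibrating a mechanism. The content of Theorem 2 is that the constants do not depend on the dimension, the set, the privacy level or the probability. The best value of $\kappa_0$ lies between $\sqrt e$ and $85$.

Our definitions require privacy under real shifts, so they do not cover lattice-valued noise. A version of Theorem 2 on $\mathbb Z^d$ would extend the optimality of discrete CNDs. Corollary 4 places no bound on the size of the database, and we make no claim for small databases.

## Appendix A. Proofs and Technical Details

We use the following known results.

- **(T1)** Convolutions of log-concave functions are log-concave (Prékopa, 1973). In particular, for symmetric convex $K$, the even function $x\mapsto P(x+\sigma Z\in K)$ is largest at $0$ (Anderson, 1955).
- **(T2)** For smooth $W$, $\operatorname{Ent}(e^{W(Z)})\le\frac12\mathbb E[|\nabla W(Z)|^2e^{W(Z)}]$, where $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$ (Gross, 1975).
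- **(T3)** For Borel $A$ and $h\ge0$, $\gamma(A+hB)\ge\Phi(\Phi^{-1}(\gamma(A))+h)$ (Borell, 1975).
- **(T4)** For a symmetric convex body $K$, the function $t\mapsto-\log\gamma(e^tK)$ is convex (Cordero-Erausquin et al., 2004).
- **(T5)** If $\mathbb Ee^{\langle Y,v\rangle}\le e^{|v|^2/2}$ for all $v$, then $\mathbb EW(Y)\le\mathbb EW(2\sqrt2Z)$ for all convex $W:\mathbb R^d\to\mathbb R$ (van Handel, 2025; with this constant, Khribch and Chérief-Abdellatif, 2026, Theorem 1).
- **(T6)** If $Y,Y'$ are integrable and $\mathbb EW(Y)\le\mathbb EW(Y')$ for all convex $W$, then they have a coupling with $\mathbb E[Y'\mid Y]=Y$ (Strassen, 1965).

### A.1 Proof of Theorem 2

We treat both parts through one hypothesis, with a parameter $b\ge0$:
$$D_\alpha(N+v\,\|\,N)\le\frac\alpha2(|v|+b)^2\qquad\text{for all }\alpha>1,\ v\in\mathbb R^d.\tag{H}$$

Our first lemma extends (T5) to vectors that are subgaussian only up to an offset.

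**Lemma 7.** Suppose that $\log\mathbb Ee^{\langle Y,v\rangle}\le(|v|^2+h^2)/2$ for all $v$, where $h\ge0$. Then for every even convex $W:\mathbb R^d\to[0,\infty)$,
$$\mathbb EW(Y)\le2\,\mathbb E\max_{|w|\le h}W\big(6(Z+w)\big).$$

*Proof.* Let $\eta\in\{-1,0,1\}$ be symmetric and independent of $Y$, with $P(\eta\ne0)=e^{-h^2/2}$. Then
$$\mathbb Ee^{\langle\eta Y,v\rangle}=1+e^{-h^2/2}\big(\mathbb E\cosh\langle Y,v\rangle-1\big).$$
For $|v|\ge1$ this is at most $1+e^{|v|^2/2}$. For $|v|\le1$ it is at most $1+\sqrt e\,|v|^2$, because $\cosh(tx)-1\le t^2(\cosh x-1)$ for $t\in[0,1]$. In both cases it is at most $e^{2|v|^2}$.

We apply (T5) to $(2\sqrt2/6)\eta Y$, which is allowed since $2\sqrt2/6\le1/2$. By (T6), there is a coupling with $\mathbb E[6Z\mid\eta Y]=\eta Y$. Take $Z$ conditionally independent of $(\eta,Y)$ given $\eta Y$. Since $W$ is even, Jensen's inequality gives
$$\mathbb EW(Y)=\mathbb E[W(\eta Y)\mid\eta\ne0]\le\mathbb E[W(6Z)\mid\eta\ne0].$$

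We claim that for every Borel set $A$,
$$P(Z\in A\mid\eta\ne0)\le\min\{1,e^{h^2/2}\gamma(A)\}\le2\gamma(A+hB).$$
The first inequality is immediate. For the second, write $\gamma(A)=\Phi(-x)$, so that $\gamma(A+hB)\ge\Phi(h-x)$ by (T3). If $x\le h$, this is at least $1/2$. If $x>h$, then
$$\Phi(-x)=\int_{x-h}^\infty\Phi'(y+h)\,dy\le e^{-h^2/2}\Phi(h-x).$$
This proves the claim. Now take $A=\{z:W(6z)>t\}$ and integrate over $t>0$. ∎

For the next two lemmas, fix $\sigma>0$ and a symmetric convex body $K'$. Let $Z'$ be a standard Gaussian vector independent of $N$, and define
$$g(x)=P(x+\sigma Z\in K'),\qquad V=\log g(0)-\log g,$$
$$X=N+\sigma Z',\qquad k=-\log\mathbb Ee^{-V(X)}.$$
The vector $X$ has a smooth positive density $p$. Its score is $S=-\nabla\log p(X)$.

Each of $g$ and $p$ equals $e^{-|x|^2/(2\sigma^2)}$ times the Laplace transform of a positive measure. Therefore
$$\log g+\frac{|x|^2}{2\sigma^2}\quad\text{and}\quad\log p+\frac{|x|^2}{2\sigma^2}\quad\text{are convex.}\tag{1}$$
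By (T1), $V$ is even and convex, with $V\ge V(0)=0$. In particular $k\ge0$.

**Lemma 8.** We have $V\le k$ on $K'/4$, and $\log\mathbb Ee^{V(\sigma Z)/2}\le2k$.

*Proof.* Conditioning on $N$ and using (T1),
$$e^{-k}=\frac{P(N+\sqrt2\sigma Z\in K')}{g(0)}\le\frac{P(\sqrt2\sigma Z\in K')}{g(0)}=\mathbb Ee^{-V(\sigma Z)}.\tag{2}$$
If $x\in K'/4$, then $K'-x\supset\frac34K'\supset K'/\sqrt2$. Hence $g(x)\ge P(\sqrt2\sigma Z\in K')\ge e^{-k}g(0)$, which is the first claim.

For the second claim we use the Herbst argument, in the manner of Bobkov and Götze (1999). Let $W(y)=V(\sigma y)$. By (1), the Hessian of $W$ is at most the identity. Thus $W(y)\le|y|^2/2$, and
$$0\le W(y-\nabla W(y))\le W(y)-|\nabla W(y)|^2/2,$$
so $|\nabla W|^2\le2W$.

The function $\Lambda(s)=\log\mathbb Ee^{sW(Z)}$ is finite and smooth for $s<1$. Applying (T2) to $sW$ gives $s\Lambda'-\Lambda\le s^2\Lambda'$. Hence $\Lambda(s)/s-\Lambda(s)$, extended continuously at $0$, is nonincreasing. Comparing $s=1/2$ with $s=-1$ gives $\Lambda(1/2)\le-2\Lambda(-1)$, and this is at most $2k$ by (2). ∎

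The next lemma is the only step that uses privacy.

**Lemma 9.** Assume (H). Then
$$\log\mathbb Ee^{V(\lambda S)}\le(C-1)k$$
in each of the following cases.

- (i) $b=0$, $\lambda=\sigma/(4\sqrt2)$ and $C=3$.
- (ii) $K'\supset bB$, $\sigma<1/6$, $\lambda=\sigma^{3/2}/36$ and $C=6$.

*Proof.* By (1), for every $w$,
$$\langle S,w\rangle\le\log\frac{p(X-w)}{p(X)}+\frac{|w|^2}{2\sigma^2}.$$
By postprocessing, $X$ also satisfies (H), so
$$\mathbb E\Big(\frac{p(X-w)}{p(X)}\Big)^\alpha=e^{(\alpha-1)D_\alpha(X+w\|X)}\le e^{\alpha^2(|w|+b)^2/2}.$$
Taking $w=v/\alpha$, we obtain for all $v$ and all $\alpha>1$,
$$\log\mathbb Ee^{\langle S,v\rangle}\le\frac{|v|^2}{2\alpha\sigma^2}+\frac{(|v|+\alpha b)^2}2.\tag{3}$$

(i) Letting $\alpha\to\infty$ in (3) shows that (T5) applies to $S$. The function $e^V$ is convex, and $V(x/2)\le V(x)/2$. With Lemma 8,
$$\mathbb Ee^{V(\lambda S)}\le\mathbb Ee^{V(\sigma Z/2)}\le\mathbb Ee^{V(\sigma Z)/2}\le e^{2k}.$$

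(ii) Take $\alpha=1/(6\sigma)>1$. The right side of (3) is at most
$$\frac{3|v|^2}\sigma+|v|^2+\frac{b^2}{36\sigma^2}\le\frac{9|v|^2}{2\sigma}+\frac{b^2}{32\sigma^2}.$$
So $Y=\sqrt\sigma S/3$ satisfies the hypothesis of Lemma 7 with $h=b/(4\sigma)$. We apply that lemma to $W(y)=e^{V(\sigma y/12)}-1$, noting that $\sigma Y/12=\lambda S$.

If $|w|\le h$, then $\sigma w\in(b/4)B\subset K'/4$. By convexity and Lemma 8,
$$V\big(\sigma(Z+w)/2\big)\le\tfrac12V(\sigma Z)+\tfrac12V(\sigma w)\le\tfrac12V(\sigma Z)+\tfrac k2.$$
Using Lemma 8 again, and then the inequality $2y-1\le y^2$,
$$\mathbb Ee^{V(\lambda S)}\le1+2(e^{5k/2}-1)\le e^{5k}.\qquad∎$$

**Proposition 10.** Assume (H), and let $K\supset bB$ be a symmetric convex body. Then $P(N\in\operatorname{int}K)\le\gamma(\kappa K)$ with $\kappa=3\cdot10^6$. If $b=0$, the same holds with $\kappa_0=85$.

*Proof.* For $\sigma>0$ and $\rho\ge1$, use the notation above with $K'=\rho K$, and put
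$$u(\sigma,\rho)=P(N+\sqrt2\sigma Z\in\rho K)=\mathbb Eg(X).$$
Let $Q$ be the probability measure with density $g(X)/u=e^{k-V(X)}$ with respect to $P$. Define
$$I=\mathbb E_Q\langle S,\nabla V(X)\rangle,\qquad J=\mathbb E_Q\langle X,\nabla V(X)\rangle.$$
We have $J\ge0$, since $V$ is convex and minimal at $0$. The function $g$ and its derivatives decay rapidly, locally uniformly in $(\sigma,\rho)$, while $p$ and $\nabla p$ are bounded. This makes $I$ and $J$ finite and justifies the calculus below.

*Step 1: a bound on $I$.* The density of $Q$ is at most $e^k$. By Jensen's inequality and Lemma 9,
$$\mathbb E_QV(\lambda S)\le\log\mathbb E_Qe^{V(\lambda S)}\le k+(C-1)k=Ck.$$
Convexity and $V\ge0$ give $V(\lambda S)\ge\langle\nabla V(X),\lambda S-X\rangle$. Therefore
$$\lambda I\le Ck+J.\tag{4}$$

*Step 2: the derivatives of $u$.* The heat equation gives $\partial_\sigma g=\sigma\,\mathrm{div}\nabla g$. Also, $g$ is unchanged when $x$, $\sigma$ and $\rho$ are multiplied by a common factor, so
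$$\rho\,\partial_\rho g=-\langle x,\nabla g\rangle-\sigma^2\,\mathrm{div}\nabla g.$$
Using $\nabla g=-g\nabla V$ and integrating by parts,
$$\mathbb E\,\mathrm{div}\nabla g(X)=\mathbb E\langle S,\nabla g(X)\rangle=-uI,\qquad\mathbb E\langle X,\nabla g(X)\rangle=-uJ.$$
In $u=P(N+\sigma Z'+\sigma Z\in\rho K)$, the two Gaussian terms contribute equally to $\partial_\sigma u$. Hence
$$\partial_\sigma\log u=-2\sigma I,\qquad\rho\,\partial_\rho\log u=J+\sigma^2I.\tag{5}$$

*Step 3: the differential inequality.* Set $c(\sigma)=2\sigma/\lambda$ and $\rho(\sigma)=\exp\int_0^\sigma c$. We work on $(0,\sigma_1]$ with the following values.

| Case of Lemma 9 | $C$ | $c(\sigma)$ | $\log\rho(\sigma)$ | $\sigma_1$ |
|---|---|---|---|---|
| (i) | $3$ | $8\sqrt2$ | $8\sqrt2\,\sigma$ | $1/(4\sqrt2)$ |
| (ii) | $6$ | $72/\sqrt\sigma$ | $144\sqrt\sigma$ | $144^{-2}$ |

In both cases $\sigma c(\sigma)\le2$ on this interval, and $C\log\rho(\sigma_1)=6$. Define
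$$\psi(\sigma)=-\log u(\sigma,\rho(\sigma)),\qquad\varphi(\sigma)=-\log\gamma\big(\rho(\sigma)K/\sigma\big).$$
Then $k=\psi-\varphi\ge0$. By (5), $\psi'=(2\sigma-c\sigma^2)I-cJ$. The coefficient of $I$ lies in $[0,2\sigma]$, and the right side of (4) is nonnegative. So
$$\psi'\le\frac{2\sigma}\lambda(Ck+J)-cJ=Cc\,(\psi-\varphi).\tag{6}$$

*Step 4: integration.* Let $\omega=\rho^{-C}$, so that $\omega'=-Cc\,\omega$. Then (6) reads $(\omega\psi)'\le\omega'\varphi$. Since $\omega\le1$ and $\psi\ge\varphi\ge0$, for $0<\sigma_0<\sigma_1$ we get
$$\psi(\sigma_0)\ge\omega(\sigma_1)\varphi(\sigma_1)+\int_{\sigma_0}^{\sigma_1}(-\omega')\varphi\,d\sigma.$$
Let $\tau\in(0,\sigma_1]$ be a random variable with $P(\tau>\sigma)=\omega(\sigma)$ for $\sigma<\sigma_1$. As $\sigma_0\to0$, the right side tends to $\mathbb E\varphi(\tau)$. By Fatou's lemma, $\liminf e^{-\psi(\sigma_0)}\ge P(N\in\operatorname{int}K)$. Now (T4) and Jensen's inequality give
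$$-\log P(N\in\operatorname{int}K)\ge\mathbb E\varphi(\tau)\ge-\log\gamma(e^mK),\qquad m=\mathbb E\log\frac{\rho(\tau)}\tau.$$

*Step 5: the constants.* The variable $C\log\rho(\tau)$ has the law of $E'=\min\{E,6\}$, where $E$ is standard exponential. We have $\mathbb EE'\le1$ and
$$\mathbb E\log E'\ge\mathbb E\log E-e^{-6}/6\ge-0.58.$$
In case (i), $\tau=E'/(24\sqrt2)$, so $e^m\le24\sqrt2\,e^{1/3+0.58}<85$. In case (ii), $\tau=(E'/864)^2$, so $e^m\le864^2e^{1/6+1.16}<3\cdot10^6$. ∎

*Proof of Theorem 2.* In part 1, group privacy gives $D_\alpha(N+v\|N)\le\alpha\mu^2\lceil|v|\rceil^2/2$. So $\mu(N-a)$ satisfies (H) with $b=\mu$. In part 2 it satisfies (H) with $b=0$.

For $R,\varepsilon>0$, the set $(\mu K\cap RB)+(b+\varepsilon)B$ is a symmetric convex body. It contains $bB$, and its interior contains $\mu K\cap RB$. Apply Proposition 10 to it, let $\varepsilon\to0$, and then let $R\to\infty$. This gives $P(N-a\in K)\le\gamma(\kappa\mu(K+B))$ in part 1, and $P(N-a\in K)\le\gamma(\kappa_0\mu K)$ in part 2. ∎

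### A.2 Proofs of the Corollaries

*Proof of Corollary 3.* For part 1, take $K=\{x:\|x\|\le t\}$ and note that $K+B\subset\{x:\|x\|\le t+\Delta\}$. For part 3, take $K$ to be a sublevel set of $\ell$.

For part 2, if $t\ge\Delta/2$ then $t+\Delta\le3t$, and part 1 applies. If $t<\Delta/2$, choose $v\in B$ with $\|v\|=\Delta$. Choose also $w$ with $\langle w,v\rangle=\Delta$ and $|\langle w,x\rangle|\le\|x\|$ for all $x$. The scalar $Y=\langle w,N-a\rangle/\Delta$ satisfies $T(Y,Y+1)\ge G_\mu$. The anti-concentration inequality of Awan and Ramasethu (2023, Section 3) gives
$$P(\|N-a\|\le t)\le P(|Y|<1/2)\le\mathrm{TV}(Y,Y+1)\le2\Phi(\mu/2)-1.\qquad∎$$

*Proof of Corollary 4.* We reduce to additive noise by averaging over databases, a device used for pure DP by Bhaskara et al. (2012). Let $v_1,v_2,\dots$ be distinct and dense in $B$. Let the database $D_n$ contain each of $v_1,\dots,v_n$ with an independent multiplicity, uniform on $\{1,\dots,n\}$. For $j\le n$, let $D_n^j$ be $D_n$ with one more copy of $v_j$. Put
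$$N_n=M(D_n)-s(D_n),\qquad N_n^j=M(D_n^j)-s(D_n).$$
By privacy and postprocessing, $D_\alpha(N_n^j\|N_n)\le\alpha\mu^2/2$. Since $\mathrm{TV}(D_n^j,D_n)=1/n$, we also have $\mathrm{TV}(N_n^j,N_n+v_j)\le1/n$.

Along a subsequence, $N_n$ converges in law to some $N$ on the compact space $\mathbb R^d\cup\{\infty\}$, where translations fix $\infty$. Rényi divergence is lower semicontinuous under weak convergence (van Erven and Harremoës, 2014). So $D_\alpha(N+v\|N)\le\alpha\mu^2/2$ for each $v=v_j$, and then for all $v\in B$.

Let $N'$ equal $N$ when $N\ne\infty$, and an independent vector $RZ$ otherwise. Then $N'+v$ is a fixed function of $(N+v,RZ+v)$, so $N'$ is a $\sqrt{\mu^2+R^{-2}}$-private noise. The ball $\{x:\|x\|\le t\}$ is compact, so along the subsequence
$$\inf_DP(\|M(D)-s(D)\|\le t)\le\limsup_nP(\|N_n\|\le t)\le P(\|N'\|\le t).$$
Apply Corollary 3 to $N'$ and let $R\to\infty$. ∎

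### A.3 Proof of Theorem 6

*Projections.* Let $N^*$ be $\theta$-smallest in $\mathcal A_\nu$, and let $\nu_*$ be the dual norm. We first show that
$$|\zeta|\le_{\rm st}|\langle N^*,w\rangle|\le_{\rm st}\theta|\zeta|\qquad\text{whenever }\nu_*(w)=1.\tag{7}$$
Choose $u_1$ with $\nu(u_1)=\langle u_1,w\rangle=1$. Shifting along $u_1$ and postprocessing gives $T(\langle N^*,w\rangle,\langle N^*,w\rangle+t)\ge f_t$. The left inequality is then the scalar theorem quoted in Section 5.

For the right inequality, let $u_2,\dots,u_d$ be a basis of $w^\perp$, and let $\zeta_i$ be independent copies of $\zeta$. Put
$$N=(1+\varepsilon)\zeta_1u_1+R\sum_{i\ge2}\zeta_iu_i.$$
Write $v=\sum v_iu_i$, so that $|v_1|=|\langle v,w\rangle|\le\nu(v)$. Shifting one coordinate at a time gives $T(N,N+v)\ge f_r$, where
$$r=\frac{|v_1|}{1+\varepsilon}+\frac1R\sum_{i\ge2}|v_i|.$$
For $R$ large, $r\le\nu(v)$ for all $v$, so $N\in\mathcal A_\nu$. Comparing $N^*$ with $N$ in the seminorm $|\langle\cdot,w\rangle|$ and letting $\varepsilon\to0$ proves (7).

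Let $s^2=\mathbb E\zeta^2$. By (7), the matrix $\mathbb E[N^*N^{*\top}]$ is finite and positive definite. Choose linear coordinates in which it is $s^2$ times the identity. Taking second moments in (7) gives $\nu_*(w)\le|w|\le\theta\nu_*(w)$. Consequently,
$$|v|\le\nu(v)\le\theta|v|\ \text{ for all }v,\qquad|\zeta|/\theta\le_{\rm st}|\langle N^*,w\rangle|\le_{\rm st}\theta|\zeta|\ \text{ for }|w|=1.\tag{8}$$

*Proof of part 1.* Suppose that $\theta=1$ and $d\ge2$. The class $\mathcal A_\nu$ is closed under reflection and mixtures. So we may multiply $N^*$ by an independent random sign and assume that it is symmetric. By (8), $\nu$ is Euclidean and every unit projection of $N^*$ has the law of $\zeta$. In particular, $N^*$ is rotation invariant.

Let $Q_z$ be the conditional law of the other coordinates given $N_1^*=z$. The affinity $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ cannot decrease under postprocessing. Since $T(N^*,N^*+te_1)\ge T(\zeta,\zeta+t)$, Blackwell's theorem gives, for every $t$,
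$$\int\sqrt{F'(z)F'(z-t)}\ \mathrm{BC}(Q_z,Q_{z-t})\,dz\ge\int\sqrt{F'(z)F'(z-t)}\,dz.$$
The affinity is at most 1, with equality only for equal laws. Hence $Q_z=Q_{z'}$ for almost every pair $(z,z')$ in the support of $\zeta$. So $N_1^*$ is independent of the other coordinates.

The characteristic function $\hat F$ of $\zeta$ therefore satisfies $\hat F(\sqrt{x^2+y^2})=\hat F(x)\hat F(y)$, which forces $\zeta$ to be Gaussian. After rescaling, $N^*$ has the law of $Z$ and $f_t=G_t$.

Now take the planar noise of Example 2 in the first two coordinates, and independent standard normals in the others. This noise belongs to $\mathcal A_\nu$. For small $t$, it gives the set $\{x_1^2+x_2^2\le t^2\}$ more mass than $Z$ does, a contradiction.

*Proof of part 2, (b) implies (a).* The noise $LZ$ belongs to $\mathcal A_{\nu_d}$, because $G_{|v|/L}\ge f_{|v|}\ge f_{\nu_d(v)}$. Every $N\in\mathcal A_{\nu_d}$ satisfies $T(N,N+v)\ge G_{L^2|v|}$. By Corollary 3, $LZ$ is $\kappa_0L^3$-smallest.

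*Proof of part 2, (a) implies (b).* The statement about $\nu_d$ is in (8). Let $N_d^*$ be $\theta$-smallest, in the coordinates of (8), so that $\mathbb E|N_d^*|^2=s^2d$. Let $U$ be independent of it and uniform on the unit sphere.

We first bound the tail of $\zeta$ from below. The variable $\langle N_d^*,U\rangle$ has the law of $(|N_d^*|/\sqrt d)\cdot\sqrt d\,U_1$. Along a subsequence, it converges in law to $RZ_1$, with $R\ge0$ independent of $Z_1$. By (8),
$$|\zeta|/\theta\le_{\rm st}R|Z_1|\le_{\rm st}\theta|\zeta|.$$
The left inequality gives $P(R>\delta)>0$ for some $\delta>0$. The right inequality then gives
$$F(-x)\ge P(R>\delta)\,\Phi(-\theta x/\delta)\qquad(x>0).\tag{9}$$

For an upper bound, let $A_u=\{y:|y|\le2s\sqrt d,\ \langle y,u\rangle\le2s\}$ for a unit vector $u$. Markov's inequality gives $P(N_d^*\in A_u)\ge1/2$. By privacy,
$$P(N_d^*+xu\in A_u)\ge f_{\theta x}(1/2)=F(-\theta x).$$
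On this event, $|N_d^*|\le2s\sqrt d+x$ and $\langle N_d^*,u\rangle\le2s-x$. For $x>2s$, averaging over $u$ and letting $d\to\infty$ gives
$$F(-\theta x)\le\lim_{d\to\infty}P\Big(U_1\le-\frac{x-2s}{2s\sqrt d+x}\Big)=\Phi\Big(1-\frac x{2s}\Big).\tag{10}$$

Write $\asymp$ for equality up to positive constant factors as $x\to\infty$. By (9) and (10), the convex function $\chi(x)=-\log F(-x)$ is finite and $\chi(x)\asymp x^2$. Convexity gives
$$\chi(x)-\chi(0)\le x\chi'(x)\le\chi(2x)-\chi(x),$$
so $\chi'(x)\asymp x$.

The odd function $H=\Phi^{-1}\circ F$ satisfies $F(-x)=\Phi(-H(x))$, so $H(x)\asymp x$. Differentiating this identity,
$$\chi'(x)=H'(x)\frac{\Phi'(H(x))}{\Phi(-H(x))}\asymp H'(x)\,x.$$
Thus $H'\asymp1$. On compact intervals $H'$ is continuous and positive, since $F'$ is a log-concave density with full support. So $1/L\le H'\le L$ on $\mathbb R$ for some $L\ge\theta$. Finally,
$$f_t(q)=\Phi\big(H(F^{-1}(q)-t)\big)\quad\text{and}\quad H(F^{-1}(q))=\Phi^{-1}(q),$$
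which gives $G_{Lt}\le f_t\le G_{t/L}$. ∎
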